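\documentclass[epj]{svjour}
\usepackage{latexsym,amsmath,amsfonts,amssymb}
\usepackage{cite}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ii}{\mathrm{i}}
\begin{document}
\title{Noise ceiling and onset of order in fast swarms with a large but
capped number of neighbors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\abstract{
We study the noisy Vicsek model on a periodic square of side $L$ at unit
density, with a hybrid interaction: each agent aligns with at most $k$ nearest
neighbors within a radius $R$. For every sufficiently large fixed $k$, we prove
that one alignment step cannot increase the relative entropy of any heading
distribution, as long as the noise $\eta$ is at least the linear threshold
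$\eta_c(k)$ of kinetic theory. We then transfer this inequality to the particle
system without assuming molecular chaos. The long-time average of the expected
order parameter is at most $C_k(\eta_c-\eta)_+^{1/2}$, plus an error that
vanishes at high speed $v_0$ uniformly in $R$, in the initial state and in the
size $L\ge v_0$. For $R=\infty$ we prove a lower bound of the same order when
$L/v_0$ is fixed, the swarm is large and $\eta$ is slightly below $\eta_c$. In
that regime the long-time state of the swarm has a continuous phase transition
at $\eta_c$, with exponent $1/2$. The required size of $k$ is not explicit.
}
\maketitle

\section{Introduction}

A group of self-propelled agents that imitate their neighbors moves as a whole
when imitation is accurate, and loses its common direction when it is not. The
nature of this transition has been debated since the work of Vicsek et
al.~\cite{vicsek}. When neighbors are chosen by metric distance, simulations
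show that traveling bands make it discontinuous~\cite{gregoire}. Starlings,
however, appear to follow a fixed number of neighbors~\cite{ballerini}, and a
continuous transition has been reported for topological rules~\cite{ginelli}.

Shang \& Bouffanais~\cite{shang} combined the two rules. In their model an
agent follows at most $k$ others, all within a distance $R$. Their theorems
concern a noiseless swarm whose positions are resampled independently at each
step. For moving agents with noise $\eta$, they examined by simulation how $k$,
$R$ and $\eta$ determine the level of consensus. They attributed the smooth
onset of order that they observed to the small size of their swarms. This
leaves open how much noise a swarm with a cap $k$ can withstand, and how
abruptly order can appear when the swarm is large.

Kinetic theory offers predictions at high speed, under the assumption of
molecular chaos~\cite{ihle11}. For the topological rule, Chou, Wolfe \&
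Ihle~\cite{chou} computed the noise $\eta_c(k)$ at which disorder becomes
linearly unstable. They found the ordered state to be linearly stable and
inferred a continuous transition; see also Ref.~\cite{peshkov}. Linear analysis
cannot exclude ordered states far from the uniform one. For the metric rule such
states are seen numerically beyond the linear threshold, even in the kinetic
equation~\cite{ihle13}. Moreover, Martin et al.~\cite{martin21,martin24} argue
that fluctuations make the transition discontinuous for topological rules too.

The rigorous results that we know of are of three kinds. Phase transitions have
been established for spatially homogeneous kinetic
equations~\cite{degond,carlen}. For inhomogeneous equations there are stability
theorems near equilibria~\cite{merino,bouin}, and Ref.~\cite{merino} names the
lack of an entropy as one of the main difficulties. Finally, the noisy particle
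system has been analyzed for a fixed number of agents~\cite{chen,su}. To our
knowledge, no earlier theorem locates the transition in the long-time state of
a large Vicsek swarm with finitely many neighbors per agent.

Here we show that the cap on the number of neighbors supplies an entropy. Let
$k$ be fixed and larger than an absolute constant $k_0$, which we do not
compute. Theorem~A states that, for $\eta\ge\eta_c(k)$, alignment followed by
noise lowers the relative entropy of every nonuniform heading distribution of
finite entropy. Theorem~B deduces that all solutions of the inhomogeneous
kinetic equation then become disordered. Theorem~C concerns the $N$ moving
agents themselves, at unit density and speed $v_0$. It bounds the long-time
average $\bar\varphi$ of the expected order parameter by
\begin{equation}\label{main}
\bar\varphi\le C_k(\eta_c-\eta)_+^{1/2}+\varepsilon_k(v_0),
\end{equation}
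where $\varepsilon_k(v_0)\to0$ as $v_0\to\infty$. The bound holds for all $R$,
all initial states and all $N\ge v_0^2$. Time and size may therefore be sent to
infinity before the speed, as in the Lebowitz--Penrose limit of equilibrium
statistical mechanics~\cite{lebowitz}. Theorem~D gives a matching lower bound
for $R=\infty$, when $\sqrt N/v_0$ is fixed, $N$ is large and $\eta$ is slightly
below $\eta_c$.

\section{Self-propelled particles with a capped neighborhood}

Consider $N$ agents on a periodic square of side $L=\sqrt N$. Agent $i$ has
position $x_i$ and heading $\theta_i$, and we write
$e(\theta)=(\cos\theta,\sin\theta)$. Its neighborhood $\mathcal N_i$ consists of
the $k$ nearest other agents within distance $R\in(0,\infty]$, or of all agents
within that distance if there are fewer than $k$. The dynamics is
\begin{align}
\Phi_i(t)&=\arg\Big(e(\theta_i(t))+\sum_{j\in\mathcal N_i(t)}e(\theta_j(t))\Big),
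\nonumber\\
\theta_i(t+1)&=\Phi_i(t)+\Delta\theta_i(t+1),\label{model}\\
x_i(t+1)&=x_i(t)+v_0\,e(\theta_i(t+1)).\nonumber
\end{align}
The noises $\Delta\theta_i(t)$ are independent and uniform on
$[-\eta/2,\eta/2]$, with $0<\eta<2\pi$. Ties and vanishing sums have probability
zero for $t\ge1$, and any convention may be used for them. The neighborhood is
that of Ref.~\cite{shang}. We replace its arithmetic mean of angles by Vicsek's
rotation-invariant mean, and we move each agent along its new heading.

Global and local consensus are measured by
\begin{align*}
\varphi&=\frac1N\Big|\sum_ie(\theta_i)\Big|,\\
\varphi_{\rm loc}&=\frac{4}{\pi v_0^2N}\int
\Big|\sum_{i:\,|x_i-x|<v_0/2}e(\theta_i)\Big|\,dx .
\end{align*}
We always assume $\ell:=L/v_0\ge1$. Then $\varphi\le\varphi_{\rm loc}\le1$.

Integrals over headings use the uniform probability measure on the circle, and
$\star$ denotes convolution on the circle. The noise has density
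$g=(2\pi/\eta)1_{[-\eta/2,\eta/2]}$. Its first Fourier coefficient
\[
a=a(\eta)=\frac{\sin(\eta/2)}{\eta/2}
\]
decreases from $1$ to $0$, and bounds the modulus of every Fourier coefficient
of $g-1$. For $\eta\ge\pi$,
\begin{equation}\label{gbounds}
\|g-1\|_\infty\le1,\qquad \|g-1\|_2^2\le\|g-1\|_1\le\pi a .
\end{equation}

Let $W_n$ be the mean length of a sum of $n$ independent uniform unit vectors.
It is nondecreasing, $W_n\le\sqrt n$, and $W_n^2/n\to\pi/4$. Put
$p_j(s)=e^{-s}s^j/j!$ for $j<k$ and $p_k=1-\sum_{j<k}p_j$, with
$p_k(\infty)=1$. Define
\[
\lambda=aW_{k+1},\qquad
\lambda_R=a\sum_{j=0}^kp_j(\pi R^2)W_{j+1}\le\lambda,
\]
and $\mu=(\lambda-1)_+$. The threshold $\eta_c(k)$ of Ref.~\cite{chou} is the
noise at which $\lambda=1$. Near it, $\lambda-1$ is comparable to $\eta_c-\eta$.

\section{An entropy inequality for the alignment step}

For a probability density $f$ on the circle, let $H(f)=\int f\log f$, and call
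$w=\int ef$ its mean. Let $Q_nf$ be the density obtained by drawing $n$
independent headings from $f$, taking the direction of their vector sum, and
adding the noise. All constants in this section are absolute.

\smallskip
\noindent\textbf{Theorem A.}\quad{\itshape There are $\eta_0\in(\pi,2\pi)$ and
$c>0$ with the following property. If $\eta\ge\eta_0$, $n\ge1$ and $aW_n\le2$,
then every probability density $f$ with mean $w$ satisfies
\begin{equation}\label{thmA}
H(Q_nf)\le H(f)+(a^2W_n^2-1)_+|w|^2-c\|f-1\|_1^4 .
\end{equation}}

Write $f_w=1+2w\cdot e$. We shall see that $Q_nf_w=1+2aW_nw\cdot e+O(|w|^2)$
for fixed $n$. Hence $H(Q_nf_w)>H(f_w)$ for small $w\ne0$ when $aW_n>1$, and
the threshold in~\eqref{thmA} is exact.

The proof uses two lemmas. We regard a function on the circle as a measure in
the plane, carried by the unit circle. We write $\one$ for the uniform one and
$*$ for convolution in the plane. For a signed measure $\nu$, let $A[\nu]$ be
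its image under $\arg$, and put
\[
Z[\nu]=a^{-1}(g-1)\star A[\nu].
\]
Thus $Q_nf=1+aZ[f^{*n}]$. Throughout, $\sigma=\sqrt n\,|w|$.

\smallskip
\noindent\textbf{Lemma 1.}\quad{\itshape Let $n$ be large, $\eta\ge\pi$ and
$a\ge n^{-3}$. Let $f$ be a probability density with mean $w$ and
$\|f-1\|_1\le1$. Let $u_1,\dots,u_j$, $0\le j\le6$, satisfy $\int u_i=0$, and
suppose that $j'$ of them also satisfy $\int eu_i=0$. Put
$\Gamma=n^{-(j+j')/2}\prod_i\|u_i\|_1$. Then
\[
\big\|Z[u_1*\dots*u_j*f^{*(n-j)}]\big\|_\infty\le C(1+\sigma)\Gamma .
\]
If $f\le2$, the same bound holds for $A$ in place of $Z$, whatever $\eta$ is.}

\smallskip
\noindent\textbf{Proof.} The Fourier transform of $\one$ is
$J_0(|\kappa|)=O(|\kappa|^{-1/2})$, so $\one^{*5}$ has a bounded density.
Suppose first that $f\le2$. Then $f^{*5}$ has a bounded density supported in a
fixed disk. The centered characteristic function $\psi$ of $f$ therefore
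satisfies
\[
|\psi(\kappa)|\le e^{-c\min(1,|\kappa|^2)},\qquad \int|\psi|^{10}\le C .
\]
Its derivatives are bounded, and $|\nabla\psi|\le C|\kappa|$. Each $\hat u_i$
has derivatives bounded by $\|u_i\|_1$, and the product of the $\hat u_i$
vanishes to order $j+j'$ at the origin. For $n/4\le m\le n$ and $|\alpha|\le4$,
Leibniz's rule gives
\[
\int\big|\partial^\alpha(\hat u_1\cdots\hat u_j\psi^m)\big|\,d\kappa
\le C\Gamma n^{-1+|\alpha|/2}.
\]
By Fourier inversion, $u_1*\dots*u_j*f^{*m}$ has a density $p$ with
\begin{equation}\label{density}
|p(x)|\le C\Gamma n^{-1}\big(1+|x-mw|/\sqrt n\big)^{-4}.
\end{equation}
Translate $p$ so that its center $mw$ moves to $y$. Integration along rays shows
that the translate satisfies
\begin{equation}\label{ray}
\|A[p(\cdot+mw-y)]\|_\infty\le C\Gamma(1+|y|/\sqrt n).
\end{equation}
Taking $m=n-j$ and $y=mw$ proves the assertion about $A$.

In general $\int\min(f,1)\ge1/2$, so $f=(f'+f'')/2$ for probability densities
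$f'\le2$ and $f''$. Draw each of the $n-j$ vectors from $f'$ or $f''$ according
to a fair coin, and let $m=\lceil n/4\rceil$. The event that fewer than $m$ come
from $f'$ contributes at most $a^{-1}e^{-cn}\prod\|u_i\|_1\le C\Gamma$ to $Z$.
Off this event, condition on the coins and on all vectors except the first $m$
drawn from $f'$. Now~\eqref{gbounds} and~\eqref{ray} apply, with $y$ the
conditional mean of the whole sum. Jensen's inequality gives
$\E|y|\le n|w|+\sqrt n$, which completes the proof. $\Box$

\smallskip
\noindent\textbf{Lemma 2.}\quad{\itshape There is $c_1>0$ such that, for large
$n$ and $|w|\le1/2$,
\[
\tfrac12\|A[f_w^{*n}]-1\|_2^2\le W_n^2|w|^2-c_1\min(\sigma^2,\sigma^4).
\]}

\noindent\textbf{Proof.} Take $w=(\sigma/\sqrt n,0)$, allowing $\sigma<0$, and
set
\[
D_n(\sigma)=2W_n^2\sigma^2/n-\|A[f_w^{*n}]-1\|_2^2 .
\]
For uniform headings, the length and the direction of the sum are independent.
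It follows that $A[f_w^{*n}]=1+2W_nw\cdot e+O(|w|^2)$ for fixed $n$. Thus $D_n$
is even and $D_n(0)=D_n''(0)=0$. Lemma~1 with $u_i=2\cos\theta/\sqrt n$ bounds
$A[f_w^{*n}]$ and its first six $\sigma$-derivatives by $C(1+|\sigma|)$.

By Fourier inversion, the density of the sum divided by $\sqrt n$ converges
pointwise to a Gaussian density. By~\eqref{density}, $A[f_w^{*n}]$ then
converges boundedly to
\[
P_\sigma(\theta)=2\int_0^\infty e^{-|re(\theta)-(\sigma,0)|^2}r\,dr .
\]
Hence $D_n\to D:=1+\pi\sigma^2/2-\|P_\sigma\|_2^2$, in $C^5$ on compact sets.

The norm of $P_\sigma$ is known from the theory of phase
noise~\cite{pawula}, and we derive the formula needed. With $I_0$ the modified
Bessel function, $\|P_\sigma\|_2^2$ equals
\[
4e^{-2\sigma^2}\!\iint_{r,r'>0}\!rr'e^{-r^2-r'^2}I_0\big(2\sigma(r+r')\big)\,dr\,dr'.
\]
Use polar coordinates with angle $\pi/4+b$, expand $I_0$ in its power series,
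and integrate over the radius. With $x=2\sigma^2\sin^2b$, the result is
\[
\|P_\sigma\|_2^2=\int_{-\pi/4}^{\pi/4}\cos2b\,
\big(1+x+2\sigma^2\cos2b\big)e^{-x}\,db .
\]
Since $(1+x)e^{-x}\le1$,
\[
D(\sigma)\ge2\sigma^2\!\int_{-\pi/4}^{\pi/4}\!\cos^22b\,(1-e^{-x})\,db
\ge c\min(\sigma^2,\sigma^4).
\]
In particular $D^{(4)}(0)>0$. The required lower bound for $D_n$ follows near
$\sigma=0$ from Taylor's formula. For large $\sigma$ it follows from
$\|A-1\|_2^2\le\|A\|_\infty\le C(1+\sigma)$. On the remaining compact interval
it follows from uniform convergence. $\Box$

\smallskip
\noindent\textbf{Proof of Theorem A.} We first choose a small constant
$\delta_0$, and then take $\eta_0$ close to $2\pi$, so that $a$ is small.

Two cases are immediate. If $a<n^{-3}$, then~\eqref{gbounds} gives
\[
H(Q_nf)\le\|Q_nf-1\|_2^2\le\pi an^2\|f-1\|_1^2\le\tfrac14\|f-1\|_1^2,
\]
because $an^2<a^{1/3}$. If $\|f-1\|_1>\delta_0$, then
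$H(Q_nf)\le\log(2\pi/\eta)\le\frac14\|f-1\|_1^2$ as well. In both cases
Pinsker's inequality $H(f)\ge\frac12\|f-1\|_1^2$ yields~\eqref{thmA}.

Assume now that $a\ge n^{-3}$, so that $n$ is large, and that
$\|f-1\|_1\le\delta_0$. Put $u=f-f_w$ and $d=\|u\|_1\le3\delta_0$. Let $v$ be
the von Mises density with mean $w$. Since $\log v$ is affine in $e(\theta)$, we
have $H(f)=H(v)+\int f\log(f/v)$. Also $H(v)=|w|^2+|w|^4/4+O(|w|^6)$ and
$\|v-f_w\|_1=O(|w|^2)$. By Pinsker's inequality,
\begin{equation}\label{lower}
H(f)\ge|w|^2+c_0(|w|^4+d^2).
\end{equation}
As $\|f-1\|_1^4\le C(|w|^4+d^2)$ and $a$ is small, it suffices to prove
\begin{equation}\label{goal}
H(Q_nf)\le a^2W_n^2|w|^2+Ca^2d^2 .
\end{equation}

Write $Z=Z[f^{*n}]$, $Z_w=Z[f_w^{*n}]$ and $f^s=f_w+su$. As in Lindeberg's
replacement method, we use the fact that $f$ and $f_w$ have the same mass and
mean. Lemma~1 gives
\begin{equation}\label{Y}
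\begin{gathered}
Y:=Z-Z_w=n\int_0^1Z[u*(f^s)^{*(n-1)}]\,ds,\\
\|Y\|_\infty\le C(1+\sigma)d .
\end{gathered}
\end{equation}
We also have $\|Z_w\|_2\le\|A[f_w^{*n}]-1\|_2$. The inequality
$\log(1+z)\le z-z^2/2+z^3/3$ gives
\begin{equation}\label{taylor}
a^{-2}H(Q_nf)\le\int\Big(\frac{Z^2}2-\frac{aZ^3}6+\frac{a^2Z^4}3\Big).
\end{equation}

Suppose that $\sigma\ge1$. Lemma~2 and~\eqref{Y} give
\[
\tfrac12\|Z\|_2^2\le W_n^2|w|^2-(c_1-C\delta_0)\sigma^2 .
\]
Since $aW_n\le2$, Lemma~1 gives $\|aZ\|_\infty\le Ca\sigma\le C\delta_0$. The
right side of~\eqref{taylor} is thus at most $(1+C\delta_0)\|Z\|_2^2/2$. For
small $\delta_0$ this is at most $W_n^2|w|^2$, which proves~\eqref{goal}.

Suppose that $\sigma<1$, and put $Z_1=2W_nw\cdot e$. Lemma~1 gives
$\|Z_w-Z_1\|_\infty\le C\sigma^2$. The map $u\mapsto Z[u*\one^{*(n-1)}]$
commutes with rotations, so $Z[u*\one^{*(n-1)}]$ has no first harmonic. Its
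difference from the integrand in~\eqref{Y} is
\[
(n-1)\!\int_0^1\!Z\big[u*(2w\cdot e+su)*(1+\tau(f^s-1))^{*(n-2)}\big]d\tau,
\]
which is $O(d(\sigma+d)/n)$ by Lemma~1. The first harmonic of $Y$ is therefore
$O(d(\sigma+d))$. Expanding the square of $Z_w+Y$, we obtain
\[
\tfrac12\|Z\|_2^2\le W_n^2|w|^2-c_1\sigma^4+C(\sigma^2d+d^2).
\]
Finally, $Z=Z_1+O(\sigma^2+d)$ and $\int Z_1^3=0$, so $\int Z^3$ and $\int Z^4$
are $O(\sigma^4+d^2)$. Insert these bounds in~\eqref{taylor}. For small $a$,
Young's inequality gives~\eqref{goal}. $\Box$

\smallskip
We record one more fact. The derivative of $Q_n$ at $f=1$ multiplies the first
harmonic by $aW_n$. On a higher harmonic its multiplier has modulus at most
$an$, and at most $Ca$ if $a\ge n^{-3}$, by Lemma~1. We enlarge $\eta_0$ so that
$a\le1/4$ and, for every $n$, these higher multipliers have modulus at most
$1/2$. We then fix $k_0$ with $a(\eta_0)W_{k_0+1}\ge2$. For $k\ge k_0$, the
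condition $\lambda\le2$ implies $\eta\ge\eta_0$.

\section{Global behavior of the kinetic equation}

Measure positions in units of the step, $X=x/v_0$, on the torus $\T$ of side
$\ell$. For $F\ge0$ on the circle, with mass $\rho=\int F$, put
\[
Q[F]=\rho\sum_{j=0}^kp_j(\pi R^2\rho)\,Q_{j+1}(F/\rho),\qquad Q[0]=0 .
\]
We write $Q^R$ when the radius matters. With the streaming operator
$(\cS h)(X,\theta)=h(X-e(\theta),\theta)$, the kinetic equation is
\begin{equation}\label{kinetic}
f_{t+1}=\cT f_t:=\cS Q[f_t].
\end{equation}
It is the hybrid, high-speed form of the equations of
Refs.~\cite{ihle11,chou}. On $\T$ times the circle, $\|\cdot\|_1$ refers to the
uniform probability measure. We consider $f\ge0$ with $\|f\|_1=1$, and write
$\rho(X)=\int f\,d\theta$. Let $\cH(f)\ge0$ be the average of $f\log f$.

Assume $\eta\ge\eta_0$ and $\lambda\le2$. Apply Theorem~A at each $X$, using the
convexity of $H$, the monotonicity of $W_n$ and $|w|\le\|f/\rho-1\|_1$. Young's
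inequality, followed by Jensen's inequality with weight $\rho$, gives
\begin{equation}\label{Hthm}
\cH(\cT f)=\cH(Q[f])\le\cH(f)-c\|f-\rho\|_1^4+C\mu^2,
\end{equation}
with absolute constants. This step is where the cap is essential. However dense
a region becomes, at most $k+1$ headings enter each average.

\smallskip
\noindent\textbf{Theorem B.}\quad{\itshape Let $\eta\ge\eta_0$, $\lambda\le2$
and $R\in(0,\infty]$. Every solution of~\eqref{kinetic} satisfies
\[
\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\|f_t-\rho_t\|_1\le C\sqrt\mu
\]
with $C$ absolute. Moreover, for $t\ge12$,
\begin{equation}\label{absorb}
\|f_t-1\|_\infty\le C_{k,\ell}\,(t^{-1}+\mu)^{1/2}.
\end{equation}}

\noindent\textbf{Proof.} The function $\rho\,Q_n(F/\rho)$ is $\rho^{1-n}$ times
a bounded $n$-linear map from $L^1$ to $L^\infty$, and $s\,p_j'(s)$ is bounded.
Hence $\|Q[F]-Q[F']\|_\infty\le C_k\|F-F'\|_1$. In particular $\cT$ is Lipschitz
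in $L^1$ and in $L^\infty$. Also, $\int|\cT f-\cT f'|\,d\theta$ is at most
$C_k\one*\int|f-f'|\,d\theta$. Since $\one^{*5}$ is bounded,
\begin{equation}\label{smooth}
\|\cT^6f-\cT^6f'\|_\infty\le C_{k,\ell}\|f-f'\|_1 .
\end{equation}
Thus $\cH(f_t)\le C_{k,\ell}$ for $t\ge6$. Summing~\eqref{Hthm} and using
Jensen's inequality proves the first assertion.

Now let constants depend on $k$ and $\ell$, and put
$\Delta=\|f_t-\rho_t\|_1+\|f_{t+1}-\rho_{t+1}\|_1$. Since $Q[\rho_t]=\rho_t$, we
have $\|\cS\rho_t-\rho_{t+1}\|_1\le C\Delta$. Average over $\theta$, once
directly and once after applying $\cS^{-1}$. The two resulting bounds give
\[
\|\rho_t-\one^{*2}*\rho_t\|_1\le C\Delta .
\]
Some even convolution power of $\one$ has a density bounded below on $\T$, and
so strictly contracts functions of mean zero in $L^1$. It follows that
$\|f_t-1\|_1\le C\Delta$. By~\eqref{smooth}, $\cH(f_{t+6})\le C\Delta^2$, and
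then~\eqref{Hthm} gives
\[
\cH(f_{t+6})+c\,\cH(f_{t+6})^2\le\cH(f_t)+C\mu^2 .
\]
For large $C'$, the sequence $C'(t^{-1}+\mu)$ satisfies the reverse inequality
for $t\ge6$. By induction it dominates $\cH(f_t)$. Pinsker's inequality
and~\eqref{smooth} give~\eqref{absorb}. $\Box$

\smallskip
For $k\ge k_0$ and $\eta\ge\eta_c(k)$, the kinetic equation therefore has no
traveling band or other persistent pattern, of any amplitude.

\section{Swarms of arbitrary size}

We return to the particle system~\eqref{model}. A kinetic limit on bounded time
intervals would say nothing about its long-time state. Instead we show
that~\eqref{Hthm} holds in expectation at each step, with an error that does not
depend on time or on $N$.

\smallskip
\noindent\textbf{Theorem C.}\quad{\itshape There is an absolute constant $C$
such that, for every $k\ge1$ and $\varepsilon>0$, some $v_*$ has the following
property. Let $v_0\ge v_*$, $N\ge v_0^2$, $R\in(0,\infty]$ and $\eta\ge\eta_0$.
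Then, for every initial state and every $T\ge v_*\log N$,
\[
\frac1T\sum_{t=1}^T\E\varphi_{\rm loc}(t)\le C(\lambda-1)_+^{1/2}+\varepsilon .
\]
If $k\ge k_0$, this holds for all $\eta\in(0,2\pi)$.}

\smallskip
In particular the bound holds for every stationary distribution, and it
implies~\eqref{main}.

Let $\cF_t$ be the history up to time $t$, and let $\gamma_{i,t}$ be the density
of $\theta_i(t)$ given $\cF_{t-1}$. In~\eqref{model},
$\gamma_{i,t}=g(\cdot-\Phi_i(t-1))$. Let $\chi_r$ be the uniform probability
density on a disk of radius $r$, and take $r=v_0^{-1/8}$. Define
\begin{align*}
f_t(X,\theta)&=v_0^{-2}\sum_i\chi_r\big(X-X_i(t-1)-e(\theta)\big)\gamma_{i,t}(\theta),\\
h_t(X,\theta)&=v_0^{-2}\sum_i\chi_r\big(X-X_i(t)\big)\,g(\theta-\Phi_i(t)).
\end{align*}
Both have average $1$, and $f_{t+1}=\cS h_t$ for the dynamics~\eqref{model}.

We shall use a standard property of nearest-neighbor graphs: when positions are
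distinct, an agent belongs to at most $6k$ neighborhoods. Indeed, in each
half-open cone of angle $\pi/3$ with apex at the agent, only the $k$ closest
agents can select it. Changing the state of one agent therefore changes at most
$12k+1$ of the angles $\Phi_i$.

\smallskip
\noindent\textbf{Lemma 3.}\quad{\itshape Fix $k$. As $v_0\to\infty$,
\[
\E\|h_t-Q[f_t]\|_1\to0,
\]
uniformly in $t\ge6$, $\ell\ge1$, $R$, $\eta\ge\pi$ and the initial state. The
same holds for any dynamics in which, given $\cF_{t-1}$, the new headings are
independent with densities $\gamma_{i,t}$ whose suprema and total variations are
at most $20$.}

\smallskip
\noindent\textbf{Proof.} In this proof, spatial norms use Lebesgue measure.

\emph{Localization.} Tile $\T$ by squares of side between $1/2$ and $1$. Fix a
square $B$ and condition on $\cF_{t-6}$. Let $I$ be the set of agents within
distance $10$ of $B$ at time $t-6$, and let $m=|I|$. The sum of $m$ over all
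squares is at most $CN$. Squares with $m<v_0$ contribute $O(1/v_0)$ in total to
the quantity in the lemma. It suffices to prove, uniformly for $m\ge v_0$, that
\begin{equation}\label{local}
\E\int_B\Big\|\frac{v_0^2}m\,h_t(X,\cdot)-Q^{R'}[F_X]\Big\|_1dX\to0,
\end{equation}
where $F_X=(v_0^2/m)f_t(X,\cdot)$ and $R'=\sqrt m\,R/v_0$. Note that $r\to0$ and
$r^4m\to\infty$.

Let $M=\sum_{i\in I}\delta_{X_i(t-1)}$. The headings of two given agents at the
five times $t-5,\dots,t-1$ have a bounded joint density. Since $\one^{*5}$ is
bounded, $X_i(t-1)-X_j(t-1)$ has a bounded density for $i\ne j$. Hence, for any
function $b$,
\begin{equation}\label{pair}
\E\big\||b|*M\big\|_2^2\le m\|b\|_2^2+Cm^2\|b\|_1^2 .
\end{equation}

\emph{Truncation.} Suppose that $R'>K$, and replace $R'$ by $K$. This affects
only agents with fewer than $k$ others within distance $K/\sqrt m$. A cell of
that diameter contains at most $k$ such agents, so there are $O(m/K^2)$ of them
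within distance $r$ of $B$. Also,
\[
\|Q^{R'}[F]-Q^K[F]\|_1\le2\rho\big(1-p_k(\pi K^2\rho)\big)=O(K^{-2}).
\]
We may thus assume $R'\le K$ for a fixed $K$, and let $K\to\infty$ at the end.
Only agents in $I$ now matter.

\emph{Fluctuations.} Given $\cF_{t-1}$, the variable $(v_0^2/m)h_t(X,\theta)$ is
a function of $m$ independent headings. Resampling one of them changes it by
$O(1/(r^2m))$. By the Efron--Stein inequality~\cite{boucheron}, its conditional
variance is $O(1/(r^4m))$. We may replace it by its conditional mean.

For $z\in\T$, let $\Xi_z$ be the process of points
\[
(\zeta_i,\theta_i)=\big(\sqrt m\,(X_i(t)-z),\theta_i(t)\big)
\]
in the window $|\zeta|<K+2$. Let $\Lambda_z$ be its mean measure given
$\cF_{t-1}$. The function
\[
G(\Xi_z)=\frac1\pi\sum_{|\zeta_i|<1}g(\cdot-\Phi_i(t))
\]
is determined by $\Xi_z$. The average $\int\chi_r(X-z)G(\Xi_z)\,dz$ equals
$(v_0^2/m)h_t(X,\cdot)$ with $\chi_r$ replaced by $\chi_r*\chi_{1/\sqrt m}$.
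This replacement costs $O(1/(r\sqrt m))$ in~\eqref{local}. Choose $X$ uniformly
in $B$, and $z$ uniformly within distance $r$ of $X$. It remains to show that
\begin{equation}\label{remain}
\E\big\|\E[G(\Xi_z)\,|\,\cF_{t-1},z]-Q^{R'}[F_X]\big\|_1\to0 .
\end{equation}

\emph{Flatness of the mean measure.} This step is a discrete-time form of
velocity averaging~\cite{golse}. Take a test function
$\psi=b(\zeta)e^{\ii n\theta}$, with $b$ smooth and compactly supported in the
window. Put $b_m(y)=m\,b(-\sqrt m\,y)$ and
\[
\nu=\sum_{i\in I}\int\gamma_{i,t}(\theta)e^{\ii n\theta}
\,\delta_{X_i(t-1)+e(\theta)}\,d\theta .
\]
Then $\Lambda_z(\psi)=U(z)$, where $U=m^{-1}b_m*\nu$, whereas
\[
(d\zeta\otimes F_X)(\psi)=m^{-1}(\chi_r*\nu)(X)\int b .
\]
Expand $\gamma_{i,t}e^{\ii n\theta}=\sum_lc_{il}e^{\ii l\theta}$. Bounded
variation gives $|c_{il}|\le C_n/(1+|l|)$. Set
\[
M_l=\sum_{i\in I}c_{il}\delta_{X_i(t-1)},\quad
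j_l(\kappa)=\int e^{\ii l\theta-\ii\kappa\cdot e(\theta)}d\theta .
\]
Then $\hat\nu=\sum_lj_l\hat M_l$, and the Cauchy--Schwarz inequality gives
\begin{gather*}
|\hat\nu(\kappa)|^2\le q(\kappa)\sum_l(1+|l|)^{1/2}|\hat M_l(\kappa)|^2,\\
q(\kappa)=\sum_l(1+|l|)^{-1/2}|j_l(\kappa)|^2 .
\end{gather*}
We have $\sum_l|j_l|^2=1$, and each $j_l$ tends to zero at infinity. Hence
$q\le1$ and $q(\kappa)\to0$ as $|\kappa|\to\infty$. Moreover
$|b_m*M_l|\le C_n(1+|l|)^{-1}|b_m|*M$. Plancherel's theorem and~\eqref{pair} now
give $\E\|U\|_2^2\le C_\psi$ and
\[
\E\|U(\cdot+y)-U\|_2^2\le C_\psi\sup_\kappa|e^{\ii\kappa\cdot y}-1|^2q(\kappa).
\]
The right side tends to zero with $y$, so $\E|U(z)-(\chi_r*U)(X)|\to0$. In
addition, $\|\chi_r*b_m-\chi_r\int b\|_1=O(1/(r\sqrt m))$, and $\nu$ has total
variation at most $m$. We conclude that
\begin{equation}\label{flat}
\E\big|\Lambda_z(\psi)-(d\zeta\otimes F_X)(\psi)\big|\to0 .
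\end{equation}
By~\eqref{pair}, $\E\|F_X\|_2^2\le C$. The bound on $\E\|U\|_2^2$ shows that
$\Lambda_z\{|\zeta|<1\}$ also has a bounded second moment. The norm
in~\eqref{remain} is therefore uniformly integrable.

\emph{Poisson limit.} We use Grigelionis' theorem~\cite[Chap.~16]{kallenberg} in
the following form. Superpositions of independent points, each of which falls in
the window with uniformly vanishing probability, converge in law to a Poisson
process if their mean measures converge vaguely. Here each agent falls in the
window with conditional probability $O(m^{-1/2})$.

Take any sequence of outcomes of $(\cF_{t-1},X,z)$, with $v_0\to\infty$, along
which $\|F_X\|_2$ is bounded and the difference in~\eqref{flat} tends to zero
for a countable family of test functions that determines vague convergence.
Along a subsequence, $F_X$ converges weakly in $L^2$ to some $F$, and $R'$ and
$\eta$ converge. Then $\Xi_z$ converges in law to the Poisson process with
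intensity $d\zeta\otimes F$. So does the Poisson process $\Xi'$ with intensity
$d\zeta\otimes F_X$.

The limit process almost surely has no ties, no distance equal to the limiting
radius, no point with $|\zeta|=1$ and no vanishing sum. So $G$, with values in
$L^1$, is almost surely continuous there, jointly with $R'$ and $\eta$. Its norm
is at most the number of points in the unit disk, which has a bounded second
moment. Hence the conditional mean of $G(\Xi_z)$ and $\E G(\Xi')$ have the same
limit. By Mecke's formula, $\E G(\Xi')=Q^{R'}[F_X]$.

The norm in~\eqref{remain} thus tends to zero along every such sequence.
By~\eqref{flat} and the tightness of $\|F_X\|_2$, it tends to zero in
probability. Uniform integrability gives~\eqref{remain}. $\Box$

\smallskip
\noindent\textbf{Proof of Theorem C.} The bound is trivial for $\lambda>2$, so
we assume $\lambda\le2$ and $\eta\ge\eta_0$. Below, $o(1)$ has the uniformity of
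Lemma~3.

Let $\tilde\rho=\int h_t\,d\theta$. Given $\cF_{t-1}$, the variable
$\tilde\rho(X)$ has mean $\rho_t(X)$ and variance at most
$\rho_t(X)/(\pi r^2v_0^2)$. From $\log x\le x-1$ we obtain
\[
\E[\tilde\rho\log\tilde\rho\,|\,\cF_{t-1}]\le\rho_t\log\rho_t+\frac1{\pi r^2v_0^2}.
\]
Write $\int F\log F=\rho\log\rho+E(F)$, where $E(F)=\rho H(F/\rho)$. Both $h_t$
and $Q[f_t]$ take values in the cone $0\le F\le2\rho$, because $g\le2$.
Approximate $x\log x$ uniformly on $[0,2]$ by a Lipschitz function. This shows
that on the cone, for every $\delta>0$,
\[
|E(F)-E(F')|\le\delta(\rho+\rho')+C_\delta\|F-F'\|_1 .
\]
With Lemma~3, these bounds give $\E\cH(h_t)\le\E\cH(Q[f_t])+o(1)$. Since
$\cH(f_{t+1})=\cH(h_t)$, Eq.~\eqref{Hthm} yields, for $t\ge6$,
\[
\E\cH(f_{t+1})\le\E\cH(f_t)-c\,\E\|f_t-\rho_t\|_1^4+C\mu^2+o(1).
\]
We have $f_t\le\ell^2/r^2\le N$, and so $0\le\cH(f_t)\le\log N$. Summation over
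$t$ gives
\begin{equation}\label{sum}
\frac1T\sum_{t=1}^T\E\|f_t-\rho_t\|_1^4\le C\mu^2+\frac{C\log N}T+o(1).
\end{equation}

Let $J=v_0^{-2}\sum_ie(\theta_i(t))\delta_{X_i(t)}$. Then
\[
\varphi_{\rm loc}(t)=\|\chi_{1/2}*J\|_1\le\|\chi_r*J\|_1+Cr .
\]
Given $\cF_{t-1}$, the vector $\chi_r*J$ has mean $\int e\,(f_t-\rho_t)\,d\theta$
and variance at most $\rho_t/(\pi r^2v_0^2)$. Therefore
$\E\varphi_{\rm loc}(t)\le\E\|f_t-\rho_t\|_1+o(1)$. The theorem follows
from~\eqref{sum} and Jensen's inequality. $\Box$

\section{Emergence of order below the threshold}

We now fix the ratio $\ell=L/v_0$ and prove that order appears from every
initial state.

\smallskip
\noindent\textbf{Theorem D.}\quad{\itshape Let $k\ge k_0$ and $\ell\ge1$. There
are $\mu_0,c>0$, depending on $k$ and $\ell$, with the following property. Fix
$R\in(0,\infty]$ and $\eta$ such that $1<\lambda_R\le\lambda\le1+\mu_0$, and let
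$v_0=\sqrt N/\ell$. Then, for all large $N$ and every initial state,
\[
\liminf_{t\to\infty}\E\varphi(t)\ge c\,(\lambda_R-1)^{1/2}.
\]}

In this section, constants $C$ depend on $k$ and $\ell$. Put
$\beta=\lambda_R-1$, and let $\omega_t$ be the average of $e(\theta)f_t$ over
positions and headings. We begin with solutions of the kinetic equation.

\smallskip
\noindent\textbf{Lemma 4.}\quad{\itshape For small $\mu_0$, there are
$C_2,\delta_1>0$ and $\vartheta<1$, depending only on $k$ and $\ell$, such that
$\Psi(x)=x(1+\beta-C_2x^2)$ increases on $[0,2\delta_1]$, and the following hold
with $s=(\beta/(4C_2))^{1/2}\le\delta_1/2$.

(a) From a fixed time on, every solution of~\eqref{kinetic} satisfies
$|\omega_t|\le\delta_1$ and
\begin{align*}
\|f_t-1\|_\infty&\le C|\omega_t|+C\vartheta^t,\\
|\omega_{t+1}|&\ge\Psi(|\omega_t|)-C\vartheta^t .
\end{align*}

(b) For every $\alpha>0$ small enough in terms of $\beta$, there is $t_\alpha$
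such that $\|f_0-1\|_\infty\le4\alpha$ and $|\omega_0|\ge\alpha/8$ imply
$|\omega_{t_\alpha}|\ge3s/2$.}

\smallskip
\noindent\textbf{Proof.} The map $\cT$ is smooth near $1$ in $L^\infty$, with
bounds uniform in $R$ and $\eta$. Its derivative is $\cS\mathcal K$. Here
$\mathcal K$ multiplies the zeroth angular harmonic by $1$, the first by
$1+\beta$, and the others by numbers of modulus at most $1/2$. Let $\mathcal X$
be the space of functions $z$ for which $z$ and $ez$ have average zero. It is
invariant under $\cS\mathcal K$.

Let $P$ project onto the harmonics $0,\pm1$, and let $P'=P+\frac12(1-P)$. At
wave vector $\kappa\ne0$, the operator $\cS$ is multiplication by
$e^{-\ii\kappa\cdot e(\theta)}$. This function is not a ratio of trigonometric
polynomials, so $\|P\cS P\|<1$ on $L^2$ of the circle. This norm also tends to
zero as $|\kappa|\to\infty$. The wave vectors form a lattice, so
$\|P'\cS P'\|$ is bounded away from $1$ over all $\kappa\ne0$. Furthermore,
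\[
\|\mathcal K\cS\mathcal K\|\le(1+\beta)^2\|P'\cS P'\| .
\]
At $\kappa=0$, only higher harmonics occur in $\mathcal X$. For small $\mu_0$,
the powers of $\cS\mathcal K$ on $\mathcal X$ thus decay exponentially in $L^2$.
By the linear version of~\eqref{smooth}, they do so in $L^\infty$. Choose a norm
$\|\cdot\|$ on $\mathcal X$, uniformly equivalent to $\|\cdot\|_\infty$, in
which $\cS\mathcal K$ contracts by a factor $\vartheta_0<1$.

Write $f=1+2\omega\cdot e+z$ with $z\in\mathcal X$, and mark the components of
$\cT f$ by primes. For $z=0$, the component $\omega'$ is odd in $\omega$.
Taylor's formula gives, near $f=1$,
\begin{align*}
|\omega'-(1+\beta)\omega|&\le C(|\omega|^3+|\omega|\|z\|+\|z\|^2),\\
\|z'\|&\le\vartheta_0\|z\|+C(|\omega|^2+\|z\|^2).
\end{align*}
In the ball $|\omega|+\|z\|\le\delta_1$, the first bound implies
$|\omega'|^2\ge(1-C\delta_1)|\omega|^2-C\delta_1\|z\|$. Put
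$\vartheta=(1+\vartheta_0)/2$ and $y=(\|z\|-C_1|\omega|^2)_+$. Choosing $C_1$
large and then $\delta_1$ small, we obtain in this ball
\begin{equation}\label{reduced}
y'\le\vartheta y,\qquad|\omega'|\ge\Psi(|\omega|)-Cy(|\omega|+y),
\end{equation}
with a constant $C_2$ such that $12C_2\delta_1^2\le1$. For small $\mu_0$,
Eq.~\eqref{absorb} places every solution in the ball from a fixed time on. This
proves~(a).

In~(b), the solution also lies in the ball before that time, because $\alpha$ is
small and $\cT$ is Lipschitz. Hence $y_t\le C\alpha\vartheta^t$. As long as
$|\omega_t|\ge\alpha/8$, Eq.~\eqref{reduced} gives
\[
|\omega_{t+1}|\ge|\omega_t|\big(1+\beta-C_2|\omega_t|^2-C\alpha\big).
\]
Take $\alpha\le s$ with $C\alpha\le\beta/4$. Then $|\omega_t|$ grows by a factor
of at least $1+3\beta/16$ at each step until it reaches $3s/2$. It stays above
that level, since the right side increases with $|\omega_t|$. $\Box$

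\smallskip
\noindent\textbf{Proof of Theorem D.} As in the theory of Freidlin \&
Wentzell~\cite{freidlin}, we compare the probabilities of leaving and of
entering the ordered region. From here on $f_t$ is the random function of the
previous section, so that
\[
\omega_t=\frac aN\sum_ie(\Phi_i(t-1)).
\]
By Jensen's inequality, $\E\varphi(t)\ge\E|\omega_t|$. Put
$\epsilon_t=\|h_t-Q[f_t]\|_1=\|f_{t+1}-\cT f_t\|_1$. We combine Lemma~4(a) with
the Lipschitz bound for $\cT$ in $L^1$. For every $\delta\in(0,\delta_1)$, there
are $n$ and $\epsilon>0$ such that
$\epsilon_{t-n},\dots,\epsilon_t\le\epsilon$ imply $|\omega_t|\le2\delta_1$ and
\begin{equation}\label{pseudo}
\|f_t-1\|_1\le C|\omega_t|+\delta,\quad
|\omega_{t+1}|\ge\Psi(|\omega_t|)-\delta .
\end{equation}
The bound on $\|f_t-1\|_1$ does not require $\epsilon_t\le\epsilon$.

\emph{Leaving.} Given $\cF_{t-6}$, the variable $\epsilon_t$ is a function of
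$6N$ independent noises. Resampling one noise affects a bounded number of
agents, since that number grows by a factor of at most $12k+1$ per step. It
therefore changes $\epsilon_t$ by at most $C/N$. Lemma~3 and the bounded
differences inequality~\cite{boucheron} give
$\Prob(\epsilon_t>\epsilon)\le e^{-c\epsilon^2N}$ for large $N$.
Use~\eqref{pseudo} with $\delta<\Psi(s)-s$. We obtain $c_*>0$ such that, for
large $N$ and $t$,
\begin{equation}\label{exit}
\Prob\big(|\omega_t|\ge s>|\omega_{t+1}|\big)\le e^{-c_*N}.
\end{equation}

\emph{Entering.} Fix $\alpha\le1/4$ as in Lemma~4(b), with $\alpha^2\le c_*/4$.
Let $\alpha'\in(0,s)$ be much smaller, in a way specified below. Take $n$ as
in~\eqref{pseudo} for $\delta=\beta\alpha'/4$, and put $t_1=n+6$.

Define a law $\Prob'$ by altering a single step. If $|\omega_{t_1}|<\alpha'$, an
event in $\cF_{t_1-1}$, draw $\theta_i(t_1)$ from the density
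\[
g(\theta-\Phi_i)\big(1+\alpha(\cos\theta-a\cos\Phi_i)\big),\quad
\Phi_i=\Phi_i(t_1-1).
\]
The relative entropy of $\Prob'$ with respect to $\Prob$ is at most $\alpha^2N$.
Lemma~3 applies to $\Prob'$. The statements in the next two paragraphs therefore
hold with $\Prob'$-probability tending to one, uniformly in the initial state.

If $|\omega_{t_1}|\ge\alpha'$, nothing is altered. By~\eqref{pseudo},
$|\omega_t|$ grows by a factor of at least $1+\beta/2$ at each step until it
reaches $s$.

If $|\omega_{t_1}|<\alpha'$, the unaltered function satisfies
$\|f_{t_1}-1\|_1\le C\alpha'$. The altered one is $(1+b)f_{t_1}$, for a function
$b$ with $|b|\le2\alpha$. Under $g(\cdot-\Phi)$, the variance of $\cos\theta$ is
at least $1/2-a/2-a^2\ge1/4$. The alteration thus raises the first component of
the mean heading by at least $\alpha/4$. Let $\bar b$ be the average of $b$. The
function $f^*=1+b-\bar b$ is within $C\alpha'$ of $(1+b)f_{t_1}$ in $L^1$, so for
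small $\alpha'$ it meets the hypotheses of Lemma~4(b). Take $\alpha'$ small
compared with $s$ divided by the Lipschitz constant of $\cT^{t_\alpha}$. Then
Lemma~3 gives $|\omega_{t_1+t_\alpha}|\ge s$.

Hence there is $t_2$, independent of $N$, for which the event
\[
\mathcal E=\{|\omega_t|\ge s\text{ for some }1\le t\le t_2\}
\]
has $\Prob'(\mathcal E)\ge1/2$. The entropy inequality
\[
\Prob'(\mathcal E)\log\frac1{\Prob(\mathcal E)}\le\alpha^2N+\log2
\]
gives $\Prob(\mathcal E)\ge p:=\frac14e^{-c_*N/2}$, for every initial state.

\emph{Balance.} Let $\pi_t=\Prob(|\omega_t|<s)$. The Markov property
and~\eqref{exit} give, for large $t$,
\[
\pi_{t+t_2}\le(1-p)\pi_t+t_2e^{-c_*N}.
\]
Thus $\limsup_t\pi_t\le4t_2e^{-c_*N/2}$. For large $N$ we conclude that
$\liminf_t\E\varphi(t)\ge s/2$. $\Box$

\section{Conclusions}

For a fixed cap $k\ge k_0$, the results above separate the roles of $k$, $R$ and
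$\eta$ in a fast hybrid swarm.
\begin{itemize}
\item[(i)] The cap alone sets a noise ceiling $\eta_c(k)$, with
$2\pi-\eta_c(k)\sim4\sqrt{\pi/k}$ for large $k$. At or above it, the long-time
average of both global and local order vanishes as $v_0\to\infty$, uniformly in
$R$, in $N\ge v_0^2$ and in the initial state.
\item[(ii)] Let $R=\infty$ and $N\to\infty$ with $L/v_0$ fixed. The long-time
order parameter vanishes for $\eta\ge\eta_c$. Just below $\eta_c$, it lies
between two positive multiples of $(\eta_c-\eta)^{1/2}$. This proves, for the
particle system, the threshold and the exponent predicted in Ref.~\cite{chou}.
\item[(iii)] For finite $R$, one has
$\lambda-\lambda_R\le\lambda(1-p_k(\pi R^2))$. For fixed $L/v_0$ and large $R$,
order therefore first appears within $O(R^{2k-2}e^{-\pi R^2})$ of the ceiling.
\end{itemize}
These results do not exclude the fluctuation-induced jump of
Refs.~\cite{martin21,martin24} at finite speed. They show that its height is
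bounded by the right side of~\eqref{main}, however large the swarm. Two
questions remain open. We do not know whether Theorem~A holds down to
$\eta_c(k)$ for every $k\ge1$, and in particular for the six or seven neighbors
observed in starlings. Nor does Theorem~D establish long-range order when
$N\to\infty$ at fixed speed.

\end{document}
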